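# When Can Shrinkage Under Inequality Constraints Dominate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when any data-dependent average of an unrestricted estimator and its inequality constrained counterpart can dominate the unrestricted estimator. If the loss matrix is the inverse covariance, three constraints are known to suffice. We show that this is a knife-edge case. For efficient estimators and every system of linearly independent constraints, there is an open set of loss matrices, coming arbitrarily close to the inverse covariance, under which no weight dominates. Likewise, no average of least squares and nonnegative least squares dominates least squares in mean squared error if the regressors have a common positive correlation, however small it is and however many regressors there are. The proofs study a flow generated by the shrinkage direction. For any convex cone, this flow also gives a sharp bound on the degree of shrinkage and a necessary and sufficient condition for gains of James–Stein order. Semidefinite restrictions on matrices of order at least three, such as the Slutsky restriction, turn out not to be fragile.

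## 1 Introduction

Sign, monotonicity and curvature restrictions are often plausible without being certain. Bakhitov (2020) proposes to use them by averaging the unrestricted and the inequality constrained estimators. The weight on the former is $(1-\tau/\xi)_+$, where $\xi$ is the scaled loss between the two estimates. The range of $\tau$ in that paper's dominance theorem depends on the unknown local parameter, and the paper notes that dominance is no longer guaranteed once $\tau$ is estimated. One could respond by looking for a better weight. We ask whether a dominating weight exists at all.

Equality constraints suggest that it should, provided that there are enough constraints and the loss matrix is not too far from the inverse covariance. Our main result shows otherwise. For any number of constraints, an arbitrarily small rank-one change of the loss can eliminate every dominating weight. The weight may be any measurable function of the data that does not exceed one. The conclusion concerns the risk itself, and does not rely on an unbiased risk estimate.

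The reason is geometric. A weight that never increases risk defines a flux, which must escape to infinity along the trajectories of a certain flow and spread over more than two dimensions on the way. Under the inverse covariance loss, the set of binding constraints is constant along each trajectory. Under a slightly different loss, trajectories can shed binding constraints until only one is left, and the flux has no room to spread.

The flow also identifies the cases in which averaging succeeds. For any closed convex cone we obtain the exact counterpart of the James–Stein bound $2(m-2)$, and we determine when gains of James–Stein order are possible. For generic linear constraints the answer is a finite test: the classical trace condition must hold on a face that attracts the flow. If the reverse inequality holds on all such faces, any gain is exponentially small in almost every direction. In part of this last regime we do not decide whether the gain must be exactly zero. We do decide it for the perturbed losses above and for all equicorrelated regression designs.

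The closest earlier work is Bock (1982), who constructs dominating estimators that shrink towards a convex polyhedron, with a constant depending on the face selected by the data. Sengupta and Sen (1991) study related estimators, and Kuriki and Takemura (2000) treat curved boundaries by integrating along normal rays. In these papers the covariance, the loss and the projection share one geometry. We know of no earlier existence criterion or impossibility theorem for averaging under inequality constraints when the geometries differ.

For shrinkage towards a point or a subspace, the relevant condition is that a trace exceed twice a largest eigenvalue (Bock, 1975; Brown, 1975; Hansen, 2016). Its classical converses restrict the weight to functions of a quadratic form; see Tan (2015) for a review. Freyberger and Kappenberg (2026) allow the three geometries to differ under inequality constraints. They maintain that the constraints are true and choose the projection, whereas we allow the constraints to fail and choose the weight.

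Our proofs borrow several ideas. The risk identity is that of Stein (1981). The volume argument follows Brown's (1971) link between admissibility and recurrence, and the recurrence criteria of Nash-Williams (1959) and Lyons (1983). We use a score bound for Gaussian mixtures of the kind found in Jiang and Zhang (2009), and handle perturbed trajectories as in Benaïm and Hirsch (1996). The limiting directions of our flow solve an eigenvalue complementarity problem (Seeger, 1999).

Section 2 sets up the model and the flow. Section 3 constructs a weight, and Section 4 studies its risk and proves the sharp bound. Section 5 contains the main result. Sections 6 and 7 treat sign restrictions in regression and the Slutsky restriction. Section 8 concludes. Proofs are in the Appendix.

We write $\mathcal I$ for the identity matrix, $\mathbf 1$ for a vector of ones, $|x|$ for the Euclidean norm, and $\|x\|_W^2=x'Wx$. Vector inequalities hold entry by entry. For an index set $S$, $R_S$ consists of the corresponding rows of $R$, while $G_S$ and $B_S$ are principal submatrices.

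## 2 Model

Let $\hat\theta_n$ be an extremum estimator of $\theta\in\mathbb R^m$, and let $\tilde\theta_n$ maximize the same criterion subject to $r(\theta)\ge0$. We study averages $\hat w_n\hat\theta_n+(1-\hat w_n)\tilde\theta_n$. Three positive definite matrices enter the problem: the limiting negative Hessian $\mathcal J$, the asymptotic covariance $\Omega$, and the loss matrix $W$.

### 2.1 Local asymptotic framework

Let $\theta=\bar\theta+n^{-1/2}h$, where $r(\bar\theta)=0$, and suppose that the $p\times m$ Jacobian $R$ of $r$ at $\bar\theta$ has full row rank. Under the usual conditions (Andrews, 1999; Bakhitov, 2020), $n^{1/2}(\hat\theta_n-\bar\theta,\tilde\theta_n-\bar\theta)$ converges in distribution to $(X,\Pi(X))$, where
$$
X\sim\mathcal N(h,\Omega),\qquad \Pi(x)=\arg\min_{y\in C}\|y-x\|_{\mathcal J}^2,\qquad C=\{y:Ry\ge0\}.
$$
All our results concern this experiment, with $h\in\mathbb R^m$ unknown and the matrices known. It is exact in the normal linear model. Until Section 5, $C$ may be any closed convex cone other than $\mathbb R^m$.

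Write $d(x)=x-\Pi(x)$ and $\xi(x)=\|d(x)\|_W^2$. A *weight* is a Borel function $w:\mathbb R^m\to(-\infty,1]$. Its values on $C$ are irrelevant, and we set them to one. Its *shrinkage parameter* is the function $\tau_w=(1-w)\xi$, and its *gain* is
$$
\Delta_w(h)=\operatorname{tr}(W\Omega)-\mathbb E_h\big\|w(X)X+(1-w(X))\Pi(X)-h\big\|_W^2 .
$$
The weight is *trivial* if $w=1$ almost everywhere, and *safe* if $\Delta_w(h)\ge0$ for all $h$. It *dominates* if it is safe and $\Delta_w\not\equiv0$. The gain of the James–Stein estimator decays like $|h|^{-2}$, so we say that a safe weight has a gain *of James–Stein order* if
$$
\limsup_{L\to\infty}\int_{|h|\le1}L^2\Delta_w(Lh)\,dh>0 .
$$

**Remark 1.** Suppose that a weight uses extra randomness whose conditional law given $X$ does not involve $h$. Replacing the weight by its conditional mean does not increase risk, and this mean equals one only if the weight does. Our impossibility results therefore cover randomized weights.

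**Assumption 1.** The matrix $M=\Omega W\mathcal J^{-1}$ is symmetric.

This holds whenever two of $\mathcal J$, $W$ and $\Omega^{-1}$ are proportional. In particular, it holds for every loss if the estimator is efficient, meaning $\mathcal J=\Omega^{-1}$. The matrix $M$ is then positive definite, because $M\mathcal J=\Omega W$ has positive eigenvalues.

### 2.2 Shrinkage direction

The shrinkage direction enters the risk through the vector field
$$
b(x)=\Omega Wd(x)=M\nabla\psi(x),\qquad \psi(x)=\tfrac12\|d(x)\|_{\mathcal J}^2 .
$$
This field is Lipschitz and positively homogeneous. Let $\Phi_t$ be the flow of $\dot x=b(x)$. It fixes the points of $C$, and $\psi$ is nondecreasing along it. Put $\kappa=\operatorname{div}b$ where $b$ is differentiable, and $\kappa=0$ elsewhere. The function $\kappa$ is bounded, and it is nonnegative because $\psi$ is convex. The flow expands volume by the factor
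$$
D_t(x)=\exp\int_0^t\kappa(\Phi_sx)\,ds .
$$

## 3 Estimation

We compare the growth of the loss with the growth of volume along the trajectory through the observation. For $x\notin C$ define
$$
T(x)=\int_0^\infty\frac{\xi(\Phi_tx)}{D_t(x)}\,dt\in(0,\infty],\qquad
\tau^*(x)=\frac{\xi(x)}{T(x)},\qquad
w^*(x)=\frac{\xi(x)}{\xi(x)+\tau^*(x)} .
$$
Set $\tau^*=0$ on $C$. The function $\tau^*$ is constant along rays and does not involve $h$.

**Example 1.** Let $C=\{Rx\ge0\}$ and $W=\Omega^{-1}$. Then $\Phi_tx=\Pi(x)+e^td(x)$. For almost every $x$, if $j$ constraints bind at $\Pi(x)$, then $D_t=e^{jt}$ and $\xi(\Phi_tx)=e^{2t}\xi(x)$. Hence $\tau^*=(j-2)_+$, which is the constant of Bock (1982).

## 4 Asymptotic Risk

The next theorem shows that $2\tau^*$ plays the role of the James–Stein bound for all measurable weights.

**Theorem 1.** Let $C$ be a closed convex cone and let Assumption 1 hold.

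(a) The weight $w^*$ is safe, with $\Delta_{w^*}(h)=\mathbb E_h[(1-w^*)^2(\xi+2\kappa)]$. The weight $\xi/(\xi+2\tau^*)$ is also safe.

(b) For every safe weight and every bounded Borel set $E$,
$$
\limsup_{L\to\infty}\int_E\tau_w(Lx)\,dx\le2\int_E\tau^*(x)\,dx .
$$
The second weight in (a) attains equality.

(c) A safe weight with a gain of James–Stein order exists if and only if $\tau^*>0$ on a set of positive measure. In that case $w^*$ is such a weight.

Whether $\tau^*(x)$ is positive depends only on the far end of the trajectory through $x$. The constraints that bind at $x$ itself need not matter.

## 5 Data-dependent weights

We return to $C=\{Rx\ge0\}$ and find where the trajectories end. Define the positive definite matrices
$$
G=R\mathcal J^{-1}R',\qquad B=RMR' .
$$
A vector $\nu\ge0$ with $\mathbf 1'\nu=1$ and support $S$ is *critical* if, for some $\lambda$,
$$
(\lambda G-B)\nu\ge0,\quad\text{with equality in the entries indexed by }S. \tag{1}
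$$
These are the Kuhn–Tucker conditions for maximizing $\nu'B\nu/\nu'G\nu$ over the simplex. The number $\lambda$ equals this ratio, and it is an eigenvalue of $G_S^{-1}B_S$.

We call $\nu$ *nondegenerate* if this eigenvalue is simple and (1) is strict outside $S$. A nondegenerate $\nu$ is *stable* if $\lambda$ is the largest eigenvalue of $G_S^{-1}B_S$. The *effective dimension* of a nondegenerate $\nu$ is
$$
k(\nu)=\frac1\lambda\sum_{\lambda_i\le\lambda}\lambda_i ,
$$
where the sum runs over eigenvalues of $G_S^{-1}B_S$, with multiplicity. For stable $\nu$, the inequality $k(\nu)>2$ is the trace condition of Hansen (2016) for the equality constraints $R_Sh=0$. We call $\nu$ *thin* if $k(\nu)<2$. We also call it thin in the borderline case where $k(\nu)=2$, $\nu$ is stable, and $S$ has $m$ elements.

**Assumption 2.** Every critical vector is nondegenerate.

There are then finitely many critical vectors. For given $G$, the assumption holds for almost every $B$. Indeed, repeated eigenvalues occur on a proper algebraic set, and for given $B_S$ with simple eigenvalues, each possible equality outside $S$ is a nontrivial linear condition on the other entries of $B$.

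The following theorem is our main result.

**Theorem 2.** Let $C=\{Rx\ge0\}$ and let Assumption 1 hold. In (b) and (c), let Assumption 2 hold as well.

(a) If some stable critical vector has $k(\nu)>2$, then $w^*$ dominates, with a gain of James–Stein order.

(b) If every critical vector is thin, then every safe weight is trivial.

(c) If every stable critical vector has $k(\nu)\le2$, then no safe weight has a gain of James–Stein order. If every stable critical vector is thin, then for each safe weight and almost every $h$ there is $c>0$ such that $\Delta_w(Lh)\le e^{-cL^2}$ for all large $L$.

Under Assumption 2, parts (a) and (c) give a necessary and sufficient condition for gains of James–Stein order. When $m=p=3$, parts (a) and (b) exhaust all cases: a dominating weight exists exactly when $G^{-1}B$ satisfies the trace condition and has a strictly positive leading eigenvector.

The sign requirement has no counterpart under equality constraints, and it makes dominance fragile.

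**Corollary 1.** Let $\mathcal J=\Omega^{-1}$, and let $R$ be any matrix of full row rank $p\ge3$. There is a vector $\alpha>0$ with $\alpha'R\Omega R'\alpha=1$ such that the losses
$$
W_\varepsilon=\Omega^{-1}+\varepsilon R'\alpha\alpha'R
$$
have the following properties.

(a) If $0\le\varepsilon<p-2$, a dominating weight exists.

(b) If $-1<\varepsilon<0$, every safe weight is trivial. The same holds for all $W$ in a neighborhood of $W_\varepsilon$.

Thus dominance disappears if the researcher cares slightly less about one positive combination of the constraints. In contrast, the trace condition for the equalities $Rh=0$ holds throughout $-1<\varepsilon<p-2$. In case (b) one can dominate by treating the inequalities as equalities, but not by averaging with the estimator that imposes them as inequalities.

**Remark 2.** The obstruction lies in the averaging form, since $X$ is inadmissible under every quadratic loss when $m\ge3$ (Berger, 1976). It also concerns exact dominance. For $\varepsilon<0$, a weight that is safe under $W_0$ has excess risk at most $|\varepsilon|$ under $W_\varepsilon$. Corollary 1 says that no nontrivial weight avoids excess risk altogether.

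## 6 Linear Model with Sign Restrictions

Consider $y_i=x_i'\theta+e_i$ with independent standard normal errors and $p$ fixed regressors satisfying
$$
\frac1n\sum_{i=1}^nx_ix_i'=\Sigma=(1-\rho)\mathcal I+\rho\mathbf 1\mathbf 1',\qquad -\frac1{p-1}<\rho<1 .
$$
Let $\hat\theta_n$ be least squares, let $\tilde\theta_n$ be least squares subject to $\theta\ge0$, and measure risk by unweighted mean squared error.

**Corollary 2.** Let $p\ge3$. Some average $\hat w\hat\theta_n+(1-\hat w)\tilde\theta_n$, where $\hat w\le1$ is a function of the sample, dominates $\hat\theta_n$ on $\mathbb R^p$ if and only if
$$
-\frac{p-2}{(p-1)^2+1}<\rho\le0 .
$$

This is a finite sample statement. The lower endpoint comes from the trace condition. The upper endpoint is specific to inequalities, since the trace condition holds for every $\rho>0$. The simulations in Bakhitov (2020) use regressors with common correlation $1/2$, but they also impose equality constraints, so the corollary does not apply to them directly.

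## 7 Application: The Slutsky Restriction

Consumer theory requires the substitution matrix to be negative semidefinite. If $N$ of its eigenvalues are local to zero, the local constraint takes the form
$$
C=\{x:\mathcal Rx\preceq0\}, \tag{2}
$$
where $\mathcal R$ is a linear map into the symmetric $N\times N$ matrices. We assume that $\mathcal R$ is onto.

**Theorem 3.** Let $C$ be given by (2) with $N\ge3$, and let $\mathcal J=\Omega^{-1}$. For all $W$ in a neighborhood of $\Omega^{-1}$, $\tau^*>0$ almost everywhere outside $C$. Hence $w^*$ dominates, with a gain of James–Stein order.

The difference from Corollary 1 is curvature. Even if only one eigenvalue constraint binds, its eigenvector can rotate, which leaves $N$ directions in which volume grows.

## 8 Conclusion

Counting constraints does not determine whether averaging with an inequality constrained estimator can dominate. The answer depends on the constraints that remain binding along the shrinkage flow, and a small change of the loss can reduce these to one. One case remains open under Assumption 2: no stable critical vector has $k(\nu)>2$, but some critical vector is not thin. Theorem 2(c) bounds the gain there without showing that it vanishes.

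## Appendix A: Lemmas and Proofs

Throughout, $g=1-w\ge0$, and $c,K$ are positive constants that may change from line to line.

### A.1 Preliminaries

Suppose that $w$ has finite risk everywhere. Then $V(h)=\mathbb E_h[g(X)b(X)]$ is smooth, and differentiating the normal density gives
$$
\Delta_w(h)=2\mathbb E_h[g\,d'W(X-h)]-\mathbb E_h[g^2\xi]=2\operatorname{div}V(h)-\mathbb E_h[g^2\xi]. \tag{A.1}
$$
If $w$ is safe, the Cauchy–Schwarz inequality yields
$$
\mathbb E_h[g^2\xi]\le4\operatorname{tr}(W\Omega)\quad\text{for all }h. \tag{A.2}
$$

Each $\Phi_t$ is a bi-Lipschitz homeomorphism, and Liouville's formula holds for nonnegative or integrable $f$:
$$
\int f(x)\,dx=\int f(\Phi_ty)D_t(y)\,dy. \tag{A.3}
$$
For a Lipschitz field this follows by mollification. The mollified flows converge locally uniformly, their Jacobians lie in $[1,e^{Kt}]$, and the mollified divergences converge boundedly and almost everywhere to $\kappa$.

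### A.2 Proof of Theorem 1

*Part (a).* For $a\in\{1,2\}$, let $g=a/(a+T)$ outside $C$ and $g=0$ on $C$. These are the two weights in the statement. Since $D_{t+s}(y)=D_t(y)D_s(\Phi_ty)$,
$$
\frac{T(\Phi_ty)}{D_t(y)}=\int_t^\infty\frac{\xi(\Phi_sy)}{D_s(y)}\,ds .
$$
Put $F_y(t)=g(\Phi_ty)D_t(y)$. Either $F_y\equiv0$, or
$$
\frac1{F_y(t)}=\frac1{D_t(y)}+\frac1a\int_t^\infty\frac{\xi(\Phi_sy)}{D_s(y)}\,ds .
$$
In both cases $F_y$ is absolutely continuous, with $F_y'(t)=[g^2(\kappa+\xi/a)](\Phi_ty)\,D_t(y)$.

For a smooth compactly supported $\pi$, formula (A.3) therefore gives
$$
\int g\,(\pi\circ\Phi_{-t}-\pi)\,dx=\int_0^t\!\!\int g^2(\kappa+\xi/a)\,\pi\circ\Phi_{-s}\,dx\,ds .
$$
Dividing by $t$ and letting $t\downarrow0$ shows that $\operatorname{div}(gb)=g^2(\kappa+\xi/a)$ as distributions. Both $gb$ and its divergence grow polynomially, so we may integrate against a normal density. By (A.1),
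$$
\Delta_w(h)=\mathbb E_h\big[g^2\{2\kappa+(2/a-1)\xi\}\big]\ge0 .
$$

*Part (b).* Let $w$ be safe and put $g_L(x)=L^2g(Lx)$, so that $\tau_w(Lx)=g_L(x)\xi(x)$. For an integrable $\pi\ge0$, let $\pi_L$ be its convolution with $\mathcal N(0,\Omega/L^2)$. By (A.1), with Fubini's theorem justified by (A.2),
$$
0\le\int L^2\Delta_w(Lh)\pi(h)\,dh=-2\int g_L\,b'\nabla\pi_L-\int g_L^2\xi\,\pi_L . \tag{A.4}
$$

First take $\pi=\phi$, the $\mathcal N(0,\Omega)$ density. For $L\ge1$, the Cauchy–Schwarz inequality gives
$$
\int g_L^2\xi\phi_L\le K\int|\nabla\phi_L|^2/\phi_L\le K .
$$
As $\phi_L\ge2^{-m/2}\phi$, the functions $g_L\xi^{1/2}$ are bounded in $L^2(\phi)$. Every sequence $L\to\infty$ thus has a subsequence along which they converge weakly. Write the limit as $\gamma\xi^{1/2}$, with $\gamma\ge0$ and $\gamma=0$ on $C$.

Now let $\pi\ge0$ be Lipschitz with compact support. Then $\pi_L\to\pi$ uniformly and $\int|\nabla\pi_L-\nabla\pi|^2/\phi\to0$. Weak convergence and lower semicontinuity in (A.4) give, along the subsequence,
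$$
0\le\limsup\int L^2\Delta_w(Lh)\pi(h)\,dh\le-2\int\gamma\,b'\nabla\pi-\int\gamma^2\xi\,\pi . \tag{A.5}
$$

Apply (A.5) to $\pi\circ\Phi_{-s}$, whose derivative in $s$ is $-b'\nabla(\pi\circ\Phi_{-s})$ almost everywhere. Integrating over $s\in[0,t]$ and using (A.3), we get $\int\pi(y)\{F_y(t)-H_y(t)\}\,dy\ge0$, where now
$$
F_y(t)=\gamma(\Phi_ty)D_t(y),\qquad H_y(t)=\gamma(y)+\frac12\int_0^tF_y(s)^2\,\frac{\xi(\Phi_sy)}{D_s(y)}\,ds .
$$
Since $\pi$ is arbitrary, for almost every $y$ the function $H_y$ is finite and $F_y(t)\ge H_y(t)$ for almost every $t$. If $\gamma(y)>0$, it follows that $-(1/H_y)'\ge\xi(\Phi_ty)/(2D_t(y))$. Integration gives $1/\gamma(y)\ge T(y)/2$.

Thus $\gamma\xi\le2\tau^*$ almost everywhere. As $\int_Eg_L\xi\to\int_E\gamma\xi$, the bound follows. For the second weight in (a), $\tau_w(Lx)$ increases to $2\tau^*(x)$, which gives equality.

*Part (c).* If $\tau^*=0$ almost everywhere, every limit $\gamma$ vanishes. Then (A.5), with $\pi\ge1$ on the unit ball, excludes gains of James–Stein order.

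Conversely, for $w^*$ we have $g_L\to1/T$ outside $C$. Let $\pi$ be the indicator of the unit ball. Part (a) and Fatou's lemma give
$$
\liminf_{L\to\infty}\int_{|h|\le1}L^2\Delta_{w^*}(Lh)\,dh\ge\liminf_{L\to\infty}\int g_L^2\xi\,\pi_L\ge\int_{\{|x|<1\}\setminus C}\frac{\tau^{*2}}{\xi}.
$$
The last integral is positive unless $\tau^*=0$ almost everywhere. ∎

### A.3 Perturbed trajectories

From here through Section A.6, $C=\{Rx\ge0\}$. The multiplier $\mu(x)$ and slack $\zeta(x)$ of the projection are the unique solution of
$$
\mu\ge0,\qquad \zeta=Rx+G\mu\ge0,\qquad \mu'\zeta=0 .
$$
They are Lipschitz in $x$, and $d=-\mathcal J^{-1}R'\mu$, $b=-MR'\mu$.

On the open cone $\mathcal C_S=\{\mu_S>0,\ \zeta_{S^c}>0\}$ we have $b(x)=A_Sx$, where $A_S=MR_S'G_S^{-1}R_S$. This matrix is diagonalizable, being the product of a positive definite and a positive semidefinite matrix. Its nonzero eigenvalues are those of $G_S^{-1}B_S$.

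Let $\alpha_0$ minimize $\alpha'B\alpha$ over the simplex. The first order conditions give $B\alpha_0>0$. Put $\ell=-R'\alpha_0$. Then $\ell'b=\alpha_0'B\mu$ and $\ell'\Pi(x)\le0$, so
$$
c|d(x)|\le\ell'b(x)\le K|d(x)|,\qquad \ell'x\le K|d(x)|. \tag{A.6}
$$
Outside $C$, the field $\bar b=b/\ell'b$ is therefore bounded. The identity
$$
\bar b(x)-\bar b(y)=\frac{(\mathcal I-\bar b(x)\ell')\{b(x)-b(y)\}}{\ell'b(y)}
$$
gives
$$
|\bar b(x)-\bar b(y)|\le K|x-y|/|d(y)|,\qquad x,y\notin C. \tag{A.7}
$$
In particular, $\bar b$ is Lipschitz on the hyperplane $\mathcal H=\{\ell'z=1\}$.

For $x\notin C$, (A.6) and the monotonicity of $\psi$ show that $\ell'\Phi_tx$ increases to infinity. If we use $\log\ell'\Phi_tx$ as time, the normalized trajectory $\Phi_tx/\ell'\Phi_tx$ solves $\dot z=\bar b(z)-z$ in $\mathcal H$.

Let $\nu$ be a nondegenerate critical vector. At $x=-MR'\nu$, condition (1) gives $\mu=\lambda\nu$ and $\zeta=(\lambda G-B)\nu$. Hence $v_\nu=x/\ell'x$ lies in $\mathcal C_S\cap\mathcal H$, and $A_Sv_\nu=\lambda v_\nu$. Let $a_1,\dots,a_{m-1}$ be independent left eigenvectors of $A_S$ for its other eigenvalues $\lambda_1,\dots,\lambda_{m-1}\ge0$. Then $a_i'v_\nu=0$, and $\ell,a_1,\dots,a_{m-1}$ is a basis.

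**Lemma 1.** Let Assumptions 1 and 2 hold. Suppose that $z:[t_0,\infty)\to\mathcal H$ solves
$$
\dot z=\bar b(z)-z+\eta(t), \tag{A.8}
$$
where $\eta$ is continuous and $\eta(t)=O(te^{-t})$. Then $z(t)\to v_\nu$ for some critical $\nu$, and
$$
e^t|a_i'z(t)|=\begin{cases}O(e^{t\lambda_i/\lambda})&\text{if }0<\lambda_i<\lambda,\\ O(t^2)&\text{otherwise.}\end{cases}
$$

*Proof. Step 1: a Lyapunov function.* Put $\Lambda=\mu'B\mu/\mu'G\mu$ outside $C$. Along a trajectory of $\Phi$, for almost every $t$, we have $\dot\zeta=G\dot\mu-B\mu$. Moreover, $\dot\mu_i=0$ where $\mu_i=0$, and $\dot\zeta_i=0$ where $\mu_i>0$.

Let $S$ be the current support of $\mu$. Then $\dot\mu-\Lambda\mu$ is supported on $S$, and $(B-\Lambda G)\mu$ agrees with $G(\dot\mu-\Lambda\mu)$ on $S$. Since $\mu'(B-\Lambda G)\mu=0$,
$$
\dot\Lambda=\frac{2(\dot\mu-\Lambda\mu)'(B-\Lambda G)\mu}{\mu'G\mu}=\frac{2\|\dot\mu-\Lambda\mu\|_G^2}{\mu'G\mu}\ge0 .
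$$
Suppose that $\Lambda\equiv\lambda$ on a forward trajectory. Then $\mu_t=e^{\lambda t}\mu_0$ and $\dot\zeta_t=e^{\lambda t}(\lambda G-B)\mu_0$. The slack stays nonnegative and vanishes on the support of $\mu_0$. Hence $\mu_0$ satisfies (1).

*Step 2: convergence.* The path $z$ is bounded, because $\bar b$ and $\eta$ are. Let $\bar\Phi$ be the flow of (A.8) with $\eta=0$. Gronwall's inequality gives
$$
\sup_{0\le r\le1}|z(t+r)-\bar\Phi_rz(t)|=O(te^{-t}).
$$
Since $\Lambda$ is locally Lipschitz on $\mathcal H$, we get $\Lambda(z(t+r))\ge\Lambda(z(t))-O(te^{-t})$ for $0\le r\le1$. The errors are summable and $\Lambda$ is bounded, so $\Lambda(z(t))$ converges.

If $z_\infty$ is a limit point of $z$, so is $\bar\Phi_rz_\infty$ for each $r\ge0$. Thus $\Lambda$ is constant on the forward trajectory of $z_\infty$. By Step 1, $\bar b(z_\infty)=v_\nu$ for a critical $\nu$. The bounded continuous path $\bar b(z(t))$ therefore has finitely many limit points, so it converges to a single $v_\nu$. Equation (A.8) then gives $z(t)\to v_\nu$.

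*Step 3: rates.* Eventually $z(t)\in\mathcal C_S$, and $y_i=a_i'z$ satisfies
$$
\dot y_i=\Big(\frac{\lambda_i}{\ell'A_Sz}-1\Big)y_i+a_i'\eta . \tag{A.9}
$$
The coefficient tends to $\lambda_i/\lambda-1\ne0$, and $y_i\to0$. Apply variation of constants, forward in time if this limit is negative and backward from infinity if it is positive. Each $y_i$ decays exponentially, and hence so does $z-v_\nu$.

It follows that $x_i=e^ty_i$ satisfies $\dot x_i=\{\lambda_i/\lambda+\delta_i(t)\}x_i+O(t)$, with $\delta_i$ integrable. Forward integration gives $x_i=O(e^{t\lambda_i/\lambda})$ if $0<\lambda_i<\lambda$, and $x_i=O(t^2)$ if $\lambda_i=0$. If $\lambda_i>\lambda$, we use $x_i=o(e^t)$ and integrate backward, which gives $x_i=O(t)$. ∎

### A.4 The flow generated by a safe weight

Let $w$ be safe and nontrivial. By (A.6), $u=\ell'V$ is positive everywhere. Put $\beta=V/u$. Then $\beta(h)=\mathbb E_Q\bar b(X)$, where $Q$ has density $g\,\ell'b/u(h)$ with respect to $\mathcal N(h,\Omega)$. So $\beta$ is smooth and bounded, and $\ell'\beta=1$. Let $\Psi_s$ be its flow, and let $j_s$ be the Jacobian determinant of $\Psi_s$.

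**Lemma 2.** There is a constant $K_0\ge\sup u$ such that, with $\chi=\{1+\log(K_0/u)\}^{1/2}$, the following hold.

(i) We have $\mathbb E_Q|X-h|\le K\chi(h)$, and $\chi$ is Lipschitz.

(ii) For $h\notin C$, $|\beta(h)-\bar b(h)|\le K\chi(h)/|d(h)|$.

(iii) For every bounded Borel set $E$ of positive measure, $\int_0^\infty ds/\operatorname{vol}(\Psi_sE)<\infty$.

(iv) Every unit ball contains a Borel set $E$ of positive measure such that
$$
\chi(\Psi_sh)\le\chi(h)+K\{\log(2+s)\}^{1/2},\qquad h\in E,\ s\ge0 .
$$
The constant $K$ does not depend on the ball.

*Proof.* By (A.2) and the Cauchy–Schwarz inequality, there are $c,K_0>0$ with $\mathbb E_h[g\,\ell'b\,e^{c|X-h|^2}]\le K_0$ for all $h$. Jensen's inequality gives
$$
c\,(\mathbb E_Q|X-h|)^2\le\log\{K_0/u(h)\}.
$$
Since $\nabla\log u=\Omega^{-1}\mathbb E_Q(X-h)$, we get $|\nabla\chi|=|\nabla\log u|/(2\chi)\le K$. This proves (i), and (ii) follows from (A.7).

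Safety, (A.1) and Jensen's inequality give $\operatorname{div}(u\beta)\ge cu^2$. Hence $F(s)=u(\Psi_sh)j_s(h)$ satisfies $F'\ge cF^2/j_s$. Consequently
$$
u(h)\le u(\Psi_sh)\,j_s(h),\qquad \int_0^\infty\frac{ds}{j_s(h)}\le\frac1{c\,u(h)} . \tag{A.10}
$$
The Cauchy–Schwarz inequality gives $\operatorname{vol}(E)^2\le\operatorname{vol}(\Psi_sE)\int_Ej_s^{-1}$. Since $u$ is bounded away from zero on $E$, the second part of (A.10) proves (iii).

Let $O$ be a unit ball. By the first part of (A.10) and the boundedness of $\beta$,
$$
\int_O\frac{u(h)}{u(\Psi_nh)}\,dh\le\operatorname{vol}(\Psi_nO)\le K(1+n)^m .
$$
By Markov's inequality, $\sum_{n\ge0}(1+n)^{-m-2}u(h)/u(\Psi_nh)\le K$ on at least half of $O$. On that set, $\chi(\Psi_nh)^2\le\chi(h)^2+K\log(2+n)$ for all integers $n\ge0$. The Lipschitz property of $\chi$ extends the bound to real $s$, which proves (iv). ∎

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $E$ be as in Lemma 2(iv). For each $h\in E$, the direction $\Psi_sh/\ell'\Psi_sh$ converges to some $v_\nu$. The set of $h\in E$ for which $\nu$ is thin has measure zero.

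*Proof.* For large $s$, put $e^t=\ell'\Psi_sh=\ell'h+s$ and $z(t)=e^{-t}\Psi_sh$. Then $z$ solves (A.8) with $\eta=(\beta-\bar b)(\Psi_sh)$. By (A.6) and parts (ii) and (iv) of Lemma 2, $\eta=O(t^{1/2}e^{-t})$. So Lemma 1 applies.

Fix a thin $\nu$. For $n\ge2$, let $E_n$ be the Borel set of $h\in E$ such that, for all $s\ge n$ and all $i$,
$$
|a_i'\Psi_sh|\le\begin{cases}n\,s^{\lambda_i/\lambda}&\text{if }0<\lambda_i<\lambda,\\ n\log^2s&\text{otherwise.}\end{cases}
$$
By Lemma 1, every $h\in E$ with limit $v_\nu$ belongs to some $E_n$. The remaining coordinate $\ell'\Psi_sh$ ranges over an interval of length at most $2|\ell|$. Therefore
$$
\operatorname{vol}(\Psi_sE_n)\le K_n\,s^{k(\nu)-1}(\log s)^{2n_0},\qquad s\ge n,
$$
where $n_0$ counts the $\lambda_i$ outside $(0,\lambda)$.

Because $\nu$ is thin, either $k(\nu)<2$, or $k(\nu)=2$ and $n_0=0$. In both cases the reciprocal of the right side has a divergent integral. By Lemma 2(iii), each $E_n$ is null. ∎

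### A.5 Proof of Theorem 2

*Part (a).* Let $v_1,\dots,v_{m-1}$ complete $v_\nu$ to a basis of eigenvectors of $A_S$. For small $\delta$, the open cone generated by $\{v_\nu+\sum_iy_iv_i:|y_i|<\delta\}$ lies in $\mathcal C_S$. Since $\lambda$ is the largest eigenvalue, $e^{tA_S}$ maps this cone into itself for $t\ge0$. Hence $\Phi_t=e^{tA_S}$ on it. There $\xi(\Phi_tx)=O(e^{2\lambda t})$ and $D_t=e^{k(\nu)\lambda t}$, so $T<\infty$. Theorem 1(c) applies.

*Part (b).* A safe nontrivial weight would produce a set $E$ of positive measure by Lemma 2(iv). If all critical vectors are thin, Lemma 3 says that $E$ is null, a contradiction.

*Part (c).* Let $x\notin C$. By Lemma 1 with $\eta=0$, the direction of $\Phi_tx$ converges to some $v_\nu$. Thus $\Phi_tx=e^{(t-n)A_S}\Phi_nx$ for all $t\ge n$, for some integer $n$. Convergence of the direction forces $\Phi_nx$ to have a nonzero component along $v_\nu$ and no component for any eigenvalue above $\lambda$.

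If $\nu$ is not stable, this confines $\Phi_nx$ to a proper subspace. Since $\Phi_n$ is bi-Lipschitz, such $x$ form a null set. So $\nu$ is stable for almost every $x\notin C$, and then $\xi(\Phi_tx)/D_t(x)$ has exact order $e^{(2-k(\nu))\lambda t}$. If $k(\nu)\le2$ for all stable $\nu$, then $\tau^*=0$ almost everywhere, and Theorem 1(c) gives the first assertion.

For the second assertion, let $w$ be safe and nontrivial. If $x$ is interior to $C$, the bound on $\Delta_w(Lx)$ follows from (A.1), (A.2) and the normal tail bound, because $g=0$ on $C$. The boundary of $C$ is null. It remains to consider $x\notin C$ whose limit $v_\nu$ is stable, and hence thin. We claim that
$$
\liminf_{L\to\infty}\chi(Lx)/L>0. \tag{A.11}
$$

Suppose instead that $\chi(Lx)/L\to0$ along a sequence. Let $E_L$ be the set from Lemma 2(iv) in the unit ball about $Lx$. For $h\in E_L$, put $y(r)=\Psi_{Lr}h/L$. Then $|y(0)-x|\le1/L$, and Lemma 2 gives
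$$
|\dot y-\bar b(y)|\le\epsilon_L\,\frac{1+r}{|d(y)|}\quad\text{while }y\notin C, \tag{A.12}
$$
where $\epsilon_L\to0$ does not depend on $h$ or $r$.

Take a box $\mathcal U=\{z\in\mathcal H:|a_i'z|<\delta\text{ for all }i\}$ whose closure lies in $\mathcal C_S$ and contains no other critical direction. Since $\nu$ is stable, we can choose $\delta$ so that all coefficients in (A.9) are negative on this closure. Solutions of (A.8) then cannot leave $\mathcal U$ if $\sup|\eta|$ is small enough.

The solution of $\dot y=\bar b(y)$ from $x$ is a time change of $\Phi_tx$, and it stays away from $C$. At some time $r_0$ it satisfies $\ell'y>1$ and $y/\ell'y\in\mathcal U$. By (A.7), (A.12) and Gronwall's inequality, the same holds at time $r_0$ for every $h\in E_L$ once $L$ is large.

For $r\ge r_0$, (A.6) gives $|d(y)|\ge c(1+r-r_0)$. The error in (A.12) is therefore at most $K\epsilon_L$, and $y/\ell'y$ remains in $\mathcal U$. So every $h\in E_L$ has the thin limit $v_\nu$. This contradicts Lemma 3 and proves (A.11).

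Finally, (A.1), (A.6) and Lemma 2(i) give $\Delta_w\le Ku\chi\le Ke^{-\chi^2/2}$. Together with (A.11), this completes the proof. ∎

### A.6 Proofs of Corollaries 1 and 2

Both proofs use the following calculation. Let $B=G+\varepsilon qq'$, with $q>0$ and $\varepsilon\ne0$. The matrix $G_S^{-1}B_S$ equals the identity on $q_S^\perp$, which contains no positive vector. So a critical vector with support $S$ has $\nu_S\propto G_S^{-1}q_S$, and its eigenvalue $\lambda=1+\varepsilon q_S'G_S^{-1}q_S$ is simple. For $i\notin S$,
$$
[(\lambda G-B)\nu]_i=\varepsilon\,(q'\nu)\,(G_{iS}G_S^{-1}q_S-q_i). \tag{A.13}
$$
Suppose that $\nu$ is nondegenerate. If $\varepsilon<0$, then $\lambda$ is the smallest eigenvalue and $k(\nu)=1$. If $\varepsilon>0$, then $\nu$ is stable and $k(\nu)=1+(\#S-1)/\lambda$.

*Corollary 1.* Here $G=R\Omega R'$ and $B=G+\varepsilon qq'$, with $q=G\alpha$. The open set $\{\alpha>0:G\alpha>0\}$ is nonempty, as one sees by perturbing the minimizer of $\alpha'G\alpha$ over the simplex. Choose $\alpha$ in this set so that $q$ avoids the finitely many hyperplanes $q_i=G_{iS}G_S^{-1}q_S$, $i\notin S$. Rescale so that $\alpha'G\alpha=1$. By (A.13), Assumption 2 holds for $\varepsilon\ne0$.

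If $0<\varepsilon<p-2$, the vector $\nu\propto\alpha$ is critical and stable, with $k(\nu)=1+(p-1)/(1+\varepsilon)>2$. Theorem 2(a) applies. The case $\varepsilon=0$ follows from Example 1 and Theorem 1. If $-1<\varepsilon<0$, Theorem 2(b) applies.

For the neighborhood claim, let $W_n\to W_\varepsilon$ with $-1<\varepsilon<0$, and let $\nu_n$ be critical for $W_n$. Pass to a subsequence with a common support $S$ and with $\nu_n\to\nu$. Then $\nu$ is critical for $W_\varepsilon$, with equality in (1) on all of $S$. Nondegeneracy forces $S$ to be the support of $\nu$. The strict inequalities, and the property that $\lambda$ is simple and smallest, persist under small perturbations. So $\nu_n$ is nondegenerate with $k(\nu_n)=1$ for large $n$. It follows that Theorem 2(b) applies throughout a neighborhood of $W_\varepsilon$. ∎

*Corollary 2.* The statistic $X=n^{1/2}\hat\theta_n$ is sufficient, so by Remark 1 we may restrict attention to weights $w(X)$. We have $m=p$, $R=\mathcal I$, $\mathcal J=\Sigma$, and
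$$
G=\Omega=\frac{\mathcal I-\omega\mathbf 1\mathbf 1'}{1-\rho},\qquad \omega=\frac{\rho}{1+(p-1)\rho}.
$$
Rescale the loss to $W=(1-\rho)\mathcal I$. Then
$$
B=(1-\rho)\Omega^2=G+\varepsilon\mathbf 1\mathbf 1',\qquad \varepsilon=-\frac{\rho}{\{1+(p-1)\rho\}^2}.
$$
For $i\notin S$ we have $G_{iS}G_S^{-1}\mathbf 1-1=-1/(1-\omega\,\#S)<0$. Thus (A.13) has the sign of $\rho$, and Assumption 2 holds if $\rho\ne0$.

If $\rho>0$, every critical vector has $k(\nu)=1$, and Theorem 2(b) applies. If $\rho=0$, use Example 1 and Theorem 1. If $\rho<0$, the only critical vector is $\mathbf 1/p$. It is stable and has full support, with
$$
k(\nu)=1+\frac{(p-1)\{1+(p-1)\rho\}}{1-\rho}.
$$
This exceeds two exactly when $\rho>-(p-2)/\{(p-1)^2+1\}$. Otherwise $\nu$ is thin. Parts (a) and (b) of Theorem 2 finish the proof. ∎

### A.7 Proof of Theorem 3

Change coordinates so that $\Omega=\mathcal J=\mathcal I$, and suppose that $W-\mathcal I$ has operator norm at most $\varepsilon\le1/2$. Then $b=Wd$, and $d$ is the Euclidean projection on the polar cone $C^\circ=\{\mathcal R^*Y:Y\succeq0\}$. The adjoint $\mathcal R^*$ is injective. The constants below do not depend on $W$.

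Let $x\notin C$ be a point where $d$ is differentiable. Write $d(x)=\mathcal R^*Y$ and split off the leading eigenvalue, so that $Y=aa'+Y_0$ with $Y_0\succeq0$ and $|a|^2\ge c|d(x)|$. For $e\in\mathbb R^N$, put $y=\mathcal R^*(ae'+ea')$. These vectors form an $N$-dimensional subspace, and $|y|\ge c|a||e|$.

The points
$$
d(x)\pm y+\mathcal R^*(ee')=\mathcal R^*\{(a\pm e)(a\pm e)'+Y_0\}
$$
belong to $C^\circ$. Hence $\psi^\circ=\frac12\operatorname{dist}(\cdot,C^\circ)^2$ satisfies
$$
\psi^\circ(x\pm y)\le\tfrac12|\Pi(x)-\mathcal R^*(ee')|^2\le\psi^\circ(x)+K|\Pi(x)||e|^2+K|e|^4 .
$$
The Hessian of $\psi^\circ$ at $x$ is $\mathcal I-\nabla d(x)$. Adding the two inequalities and scaling $e$ to zero gives
$$
y'(\mathcal I-\nabla d)y\le K|y|^2|\Pi|/|d|
$$
on this subspace. Since $\nabla d\succeq0$,
$$
\kappa=\operatorname{tr}(W\nabla d)\ge(1-\varepsilon)\big(N-K|\Pi|/|d|\big). \tag{A.14}
$$

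Along the flow, $\frac12|d|^2$ has derivative $d'Wd$. Because $\Pi'd=0$, the derivative of $\frac12|\Pi|^2$ is $\Pi'(W-\mathcal I)d$. So for almost every $t$,
$$
(1-\varepsilon)|d|\le\partial_t|d|\le(1+\varepsilon)|d|,\qquad \partial_t|\Pi|\le\varepsilon|d| .
$$
It follows that $\xi(\Phi_tx)=O(e^{2(1+\varepsilon)t})$ and $\limsup_{t\to\infty}|\Pi|/|d|\le\varepsilon/(1-\varepsilon)$.

By (A.3) and Fubini's theorem, for almost every $x\notin C$ the bound (A.14) holds at $\Phi_tx$ for almost every $t$. Therefore $\liminf_{t\to\infty}t^{-1}\log D_t(x)\ge N-K\varepsilon$. Since $N\ge3$, this exceeds $2(1+\varepsilon)$ for small $\varepsilon$. Hence $T(x)<\infty$ almost everywhere outside $C$, and Theorem 1(c) completes the proof. ∎
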